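# Correcting Convexity Bias without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Ying studied two bootstrap corrections for estimating a convex function of a mean. Their guarantee requires four derivatives, a sign condition on unknown quantities, a large sample, and a number of resamples proportional to the sample size. We prove that both corrections reduce the mean squared error at every kink of a convex function, in finite or infinite dimension, with no sign condition. Asymptotically they remove a fixed fraction of the error, and we find the optimal constants. For Gaussian data at the vertex of a cone, the additive correction with exact bootstrap averaging gains at every sample size $n\ge2$. At smooth points we recover the additive theorem of Ma and Ying under weaker assumptions, prove its converse, and correct their multiplicative theorem. We also analyze a variant that uses three function evaluations.

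## 1 Introduction

This paper concerns the estimation of $F(x^*)$, where $F$ is convex and $x^*$ is the mean of a distribution $\mu$ from which we have $n$ independent observations. If $\bar x$ is their average, the plug-in estimate $F(\bar x)$ has bias
$$B_n=\mathbb EF(\bar x)-F(x^*)\ge0 .$$
Subtracting $B_n$ would lower the mean squared error by $B_n^2$. Subtracting an estimate of $B_n$ also changes the variance, and may do harm.

The closest earlier work is that of Ma and Ying [1]. They shift or scale $F(\bar x)$ using $K$ bootstrap resamples. For smooth $F$ and $K\gtrsim n$, they give conditions for a gain of order $n^{-2}$. Higher-order corrections for smooth functionals are studied in [2, 3, 4], with emphasis on rates and efficiency.

Many convex problems, however, have kinks: tied maxima, degenerate linear programs, and distances between equal distributions. There the bias is as large as the standard deviation. The bootstrap is inconsistent at such points [5, 6], and locally asymptotically unbiased estimators do not exist [7]. Resampling corrections are nevertheless used [8, 9], and [10] compares them by simulation for a maximum of means. We know of no earlier general guarantee for the mean squared error of the ordinary bootstrap correction at kinks.

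We show that convexity itself provides such a guarantee.

**Theorem 1 (Informal main theorem).** *Let $x^*$ be a kink of a convex function $F$. Let $T$ be the shifted estimate, or the scaled estimate if $\inf F>0$, and let $K\to\infty$ at any rate. Under growth and moment assumptions,*
$$4-\sqrt3-\frac{2\pi}3\ \le\ \lim_{n\to\infty}\frac{\mathbb E(F(\bar x)-F(x^*))^2-\mathbb E(T-F(x^*))^2}{B_n^2}\ \le\ 4\sqrt2-5 .$$
*The constants, $0.1735\ldots$ and $0.6568\ldots$, are optimal.*

Section 3 gives the precise statement, a finite-sample version, and the exact gain at smooth points. Section 4 works out examples, and Sections 6–9 contain the proofs.

## 2 Problem settings and methods

### 2.1 Problem settings

Let $\mu$ be a distribution on a separable Banach space $\mathbb X$, for instance $\mathbb R^d$. Write $z=x-x^*$ for a centered observation and $F_*=F(x^*)$. The risk and the gain of an estimate $T$ are
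$$R(T)=\mathbb E(T-F_*)^2,\qquad \mathcal G(T)=R(T_0)-R(T),\qquad\text{where } T_0=F(\bar x).$$

Let $G$ be a centered Gaussian vector with the covariance of $\mu$. For continuous convex $F$, the directional derivative at $x^*$ is
$$h(y)=\lim_{s\downarrow0}\frac{F(x^*+sy)-F_*}{s}=\max_{v\in\partial F(x^*)}v(y).$$
Put
$$\beta=\mathbb Eh(G),\qquad D=\sup_{v,v'\in\partial F(x^*)}\|(v-v')(G)\|_{L^2}.$$
We call $x^*$ a **kink** if $D>0$. For a nonsingular covariance on $\mathbb R^d$, this means that $F$ is not differentiable at $x^*$. Since
$$\beta\ge\mathbb E\max\{v(G),v'(G)\}=\|(v-v')(G)\|_{L^2}/\sqrt{2\pi},$$
at a kink we have
$$\kappa:=\frac{D}{\sqrt{2\pi}\,\beta}\in(0,1].$$
Finally, $\lambda$ denotes the squared norm of the $L^2$ projection of $h(G)$ onto the closed span of the linear functionals of $G$. It vanishes if $h$ is even on the support of $G$.

### 2.2 The shifting and scaling methods

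Let $\tilde x_1,\dots,\tilde x_K$ be the means of independent resamples of size $n$, drawn from the data with replacement. The estimates of [1] are
$$T_{\rm sh}=2F(\bar x)-\frac1K\sum_{k}F(\tilde x_k),\qquad T_{\rm sc}=F(\bar x)^2\,\frac{\sum_kF(\tilde x_k)}{\sum_kF(\tilde x_k)^2}.$$
We allow $K=\infty$, in which case averages over $k$ are replaced by the expectation $\mathbb E_*$ given the data.

### 2.3 A method with three evaluations

For even $n$, let $\bar x'$ and $\bar x''$ be the means of the two halves of the sample. Applying the shifting method with $K=\infty$ to these two points gives
$$T_3=\tfrac32F(\bar x)-\tfrac14F(\bar x')-\tfrac14F(\bar x'').$$
The correction here is one half of Quenouille's half-sample correction [11].

## 3 Theoretical results

**Kinks.** We begin with a result for every sample size. Let $w_i$ be the multiplicity of observation $i$ in a resample, and set
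$$X=\Big(\frac1n\sum_iw_i^2\Big)^{1/2},\qquad m=\mathbb EX,\qquad \alpha_{n,K}=(m-1)(3-m)-\frac{\operatorname{Var}X}K .$$
Let $\gamma_{n,K}$ be the value of $\mathcal G(T_{\rm sh})/B_n^2$ for $F(x)=|x|$ and $\mu=N(0,1)$.

**Theorem 2.** *Let $\mu$ be Gaussian, let $x^*$ be a kink, and suppose $F(x^*+y)=F_*+h(y)$ for all $y$, so that $nB_n^2=\beta^2$. For all $n\ge2$ and $1\le K\le\infty$,*
$$\big[(1-\kappa)\alpha_{n,K}+\kappa\gamma_{n,K}\big]\beta^2\ \le\ n\,\mathcal G(T_{\rm sh})+\frac{n-1}{nK}\lambda\ \le\ \alpha_{n,K}\beta^2. \tag{1}$$
*The constants satisfy $\alpha_{n,K}\ge\gamma_{n,K}\ge\gamma_{n,\infty}-\pi/(2K)$ and*
$$\gamma_{2,\infty}=\frac{10-3\pi}8>0,\qquad \gamma_{n,\infty}\ge\frac{22-7\pi}8>0\quad(n\ge3).$$
*In particular, for $K=\infty$ the shifting method strictly reduces the risk at every $n\ge2$, in every dimension.*

For general $F$ and $\mu$ we use two assumptions.

**Assumption 1.** $|F(x)|\le C(1+\|x\|^q)$ for some $C$ and $q\ge1$.

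**Assumption 2 (of order $p\ge2$).** The vectors $Y_n=\sqrt n(\bar x-x^*)$ converge in law to $G$, and $\{\|Y_n\|^p\}$ is uniformly integrable.

In $\mathbb R^d$, Assumption 2 is equivalent to $\mathbb E|x|^p<\infty$. For sufficiency, split $z$ into a bounded part and a part small in $L^p$, both centered, and apply the Marcinkiewicz–Zygmund inequality. For Banach spaces see [12].

Define
$$\alpha=4\sqrt2-5,\qquad\gamma=4-\sqrt3-\frac{2\pi}3,\qquad\nu=\frac{5\pi}6-\sqrt3 .$$

**Theorem 3.** *Let $F$ be convex with a kink at $x^*$. Suppose Assumption 1 and Assumption 2 of order $2q$ hold, and $K\to K_\infty\in\{1,2,\dots,\infty\}$. Then $nB_n^2\to\beta^2$, $nR(T_0)\to\mathbb Eh(G)^2$, and $n\mathcal G(T_{\rm sh})$ has a limit $\Gamma$ satisfying*
$$\Big[(1-\kappa)\alpha+\kappa\Big(\gamma-\frac\nu{K_\infty}\Big)\Big]\beta^2\ \le\ \Gamma+\frac{\lambda}{K_\infty}\ \le\ \alpha\beta^2. \tag{2}$$
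*If also $\inf F>0$ and Assumption 2 holds of order $4q$, then $n\mathcal G(T_{\rm sc})\to\Gamma$.*

The lower bounds in (1) and (2) are equalities when $\partial F(x^*)$ is a segment. The upper bounds are approached by the Euclidean norm with $\mu=N(0,I_d)$, for which $\kappa\to0$ as $d\to\infty$. For Lipschitz $F$ on $\mathbb R^d$, the shifting method needs only a finite variance.

**Corollary 1.** *In Theorem 3, the risk is asymptotically reduced by a fixed fraction whenever $K_\infty>(\nu+\lambda/\beta^2)/\gamma$. If $\lambda=0$, six resamples suffice, while five fail for $|x|$. If $\lambda=0$ and $K\to\infty$, then*
$$0.343\ldots=1-\alpha\ \le\ \lim\frac{R(T_{\rm sh})}{R(T_0)}\ \le\ 1-\frac{2\gamma}\pi=0.889\ldots$$

This follows from (2), the value $\nu/\gamma=5.10\ldots$, and the bounds $\beta^2\le\mathbb Eh(G)^2\le\frac\pi2\beta^2+\lambda$ of Lemma 1.

**Smooth points.** Let $\mathbb X=\mathbb R^d$, let $\Sigma$ be the covariance of $\mu$, and suppose
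$$F(x^*+y)=F_*+g\cdot y+\tfrac12y^THy+\tfrac16J[y,y,y]+o(|y|^3) \tag{3}$$
with $H$ and $J$ symmetric. Write $J[y]$ for the matrix $J[y,\cdot,\cdot]$, and set
$$\sigma_1=g^T\Sigma g,\qquad\sigma_2=\operatorname{Tr}(H\Sigma),\qquad\sigma_3=\mathbb E[(g\cdot z)\,z^THz],\qquad\sigma_3'=\mathbb E(g\cdot z)^3,$$
$$\sigma_4=\operatorname{Tr}(J[\Sigma g]\Sigma),\qquad\sigma_5=g^T\Sigma H\Sigma g,\qquad\Delta=\tfrac14\sigma_2^2+\sigma_3+\sigma_4 .$$

**Theorem 4.** *Let $F$ be measurable and satisfy (3) and Assumption 1 with $q\ge3$. Suppose $\mathbb E|x|^{2q}<\infty$ and $n/K\to\theta\in[0,\infty)$. Then*
$$n^2\mathcal G(T_{\rm sh})\to\Delta-\theta\sigma_1. \tag{4}$$
*If also $\inf F>0$ and all moments of $\mu$ are finite, then*
$$n^2\mathcal G(T_{\rm sc})\to\Delta+\frac{2\sigma_3'+4\sigma_5}{F_*}-\frac{3\sigma_1^2}{F_*^2}-\theta\sigma_1. \tag{5}$$

Theorem 2 of [1] uses uniformly bounded fourth derivatives, eight moments, $K\ge C_Kn$ and $\Delta>\sigma_1/C_K$. It follows from (4) with $q=4$, by passing to subsequences on which $n/K$ converges. Conversely, (4) shows that the method loses when $\Delta<\theta\sigma_1$.

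Theorem 3 of [1] has $\sigma_1\sigma_2$ where (5) has $\sigma_5$. These agree for $d=1$, but Section 4.4 shows that the statement in [1] fails for $d=2$. The expansion technique behind Theorem 4 is classical [13].

**Three evaluations.** The last theorem avoids resampling. Its third part holds for the worst case over $x^*$.

**Theorem 5.** *Let $n$ be even.*

*(a) Under the assumptions made for $T_{\rm sh}$ in Theorem 3, $\lim\mathcal G(T_3)/B_n^2\ge(10-3\pi)/8$.*

*(b) Under the assumptions on $F$ and $\mu$ made for (4),*
$$n^2\mathcal G(T_3)\to\tfrac12\Delta+\tfrac1{16}\big(\sigma_2^2-2\operatorname{Tr}(H\Sigma H\Sigma)\big).$$

*(c) Let $F$ be any convex $L$-Lipschitz function on $\mathbb R^d$, let $\mu=N(x^*,I)$, and put $\bar B=\sup_{x^*}B_n$. Then*
$$\sup_{x^*}R(T_3)\le0.63\,\bar B^2+4L^2/n .$$
*Hence $\sup_{x^*}R(T_3)<\sup_{x^*}R(T_0)$ whenever $n\bar B^2\ge11L^2>0$.*

By (b), if $\sigma_2^2\ge2\operatorname{Tr}(H\Sigma H\Sigma)$, three evaluations give a gain whenever the shifting condition of [1] holds for some $C_K$.

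### 3.1 Proof sketch of Theorem 2

Every term in the risk is a value of the correlation function $\Phi(r)=\mathbb Eh(Z)h(Z_r)$, where $Z$ and $Z_r$ are $r$-correlated Gaussian vectors. For $K=\infty$, the linear part of $h$ cancels and
$$n\mathcal G(T_{\rm sh})=\alpha_{n,\infty}\beta^2-\int_0^1\omega(r)\Phi''(r)\,dr,$$
where $\omega$ depends only on $n$. We prove that $\omega\ge0$, and that the absolute value maximizes $\Phi''(r)/\beta^2$ for every $r$ at once. It is therefore the worst case in all dimensions. It remains to show that its gain is positive for every $n$.

## 4 Examples

All values in this section are computed exactly.

### 4.1 Tied means

Let $F(x)=\max_jx_j$, with nonsingular covariance and $K\to\infty$. If exactly two means tie for the maximum, then $\mathcal G(T_{\rm sh})/B_n^2\to\gamma$. With more ties and any correlations, the limit is at least $\gamma$.

### 4.2 Transport costs

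Consider the optimal transport cost between two distributions on a finite set with at least two points. Let the cost be symmetric, with $c_{ii}=0$ and $c_{ij}>0$ for $i\ne j$. An observation is a pair of independent point masses, and by duality $F$ is a maximum of finitely many linear functions.

When the two distributions are equal and have full support,
$$h(y,y')=\max\{u\cdot(y-y'):u_i-u_j\le c_{ij}\}$$
on the support of $G$ (see [14]). This function is even and nonzero. Thus, for $K\to\infty$, shifting asymptotically removes at least $11\%$ of the risk.

### 4.3 Limits of the results

- **A sign condition is needed at smooth points.** For the Euclidean norm and $\mu=N(x^*,I_d)$ with $x^*\neq0$, we get $\Delta=(d-1)(d-5)/(4|x^*|^2)$. This is negative for $d=2,3,4$.
- **Theorem 2 does not hold for all distributions.** Take $F=|x|$, $n=2$, $K=\infty$ and uniform signs. The correction is nonzero only when $T_0$ is exact.
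- **Reducing the bias is not enough.** At a kink, Quenouille's estimate $2F(\bar x)-\frac12F(\bar x')-\frac12F(\bar x'')$ has the same limiting bias as $T_{\rm sh}$. For $|x|$ and $N(0,1)$, formula (6) below gives it the negative gain $(3-\pi)B_n^2$.

### 4.4 The scaling condition

Let $u$ be a convex mollification of $\max\{1+x,\frac12\}$ that equals $1+x$ near $0$. Take $F(x_1,x_2)=u(x_1)+x_2^2/2$, $\mu=N(0,I_2)$ and $K=n$. Then
$$F_*=\sigma_1=\sigma_2=1,\qquad\sigma_3=\sigma_3'=\sigma_4=\sigma_5=0.$$
All hypotheses of [1, Theorem 3] hold, its condition reading $\frac14+4-3-1>0$. Yet (5) gives $n^2\mathcal G(T_{\rm sc})\to-\frac{15}4$.

## 5 Summary

At a kink, the ordinary bootstrap with enough resamples asymptotically earns between $17\%$ and $66\%$ of the gain available from knowing the bias. At a smooth point, the gain is given by (4) and (5) and can have either sign.

Apart from Theorem 5(c), these statements concern a fixed $x^*$, as in [1], and do not assert a gain at all nearby points. We have not determined the sign of the gain where $F$ is differentiable but has no expansion (3).

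## 6 Proof of Theorem 2

### 6.1 Notations

Put $t=1-1/n$, $a=w/\sqrt n$ and $e=(1,\dots,1)/\sqrt n$. Then $\langle a,e\rangle=1$ and $X=|a|\ge1$. Let $a'$ be an independent copy of $a$, and set
$$X'=|a'|,\qquad\rho=\frac{\langle a,a'\rangle}{XX'}\in[0,1].$$

For independent standard Gaussian vectors $Z,Z'$, write $Z_r=rZ+\sqrt{1-r^2}Z'$ and $\Phi(r)=\mathbb Eh(Z)h(Z_r)$. For $h=|\cdot|$ on $\mathbb R$, the classical formula is $\Phi=\beta^2\psi$, where
$$\psi(r)=\sqrt{1-r^2}+r\arcsin r,\qquad\psi''(r)=(1-r^2)^{-1/2}.$$

### 6.2 Main proof

It suffices to treat standard Gaussian noise on $\mathbb R^N$. Indeed, $G=\sum_jg_ju_j$ in $L^2(\mathbb X)$, where $(g_j)$ is an orthonormal basis of the closed span of the linear functionals of $G$ [15, Chapter 3]. The function $y\mapsto h(\sum_{j\le N}y_ju_j)$ is the support function of a set of diameter at most $D$. Since $h$ is Lipschitz, the corresponding risks, $\beta$ and $\lambda$ converge as $N\to\infty$. The left side of (1) equals
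$$\alpha_{n,K}\beta^2-(\alpha_{n,K}-\gamma_{n,K})\frac{\beta D}{\sqrt{2\pi}},$$
which is nonincreasing in $D$ by Section 6.2.3. So (1) passes to the limit.

For $b\in\mathbb R^n$, let $h_b=h(\sum_ib_iz_i)$. Lemma 1 and Taylor's formula give
$$\Phi(s)=\beta^2+\lambda s+\int_0^1(s-r)_+\Phi''(r)\,dr,\qquad0\le s\le1.$$
By homogeneity, for fixed $b,b'$ with $\langle b,b'\rangle\ge0$,
$$\mathbb Eh_bh_{b'}=|b||b'|\,\Phi\Big(\frac{\langle b,b'\rangle}{|b||b'|}\Big)=\beta^2|b||b'|+\lambda\langle b,b'\rangle+\int_0^1\big(\langle b,b'\rangle-r|b||b'|\big)_+\Phi''(r)\,dr. \tag{6}$$

Multiplied by $\sqrt n$, the errors of $T_0$ and $T_{\rm sh}$ are $h_e$ and $2h_e-\frac1K\sum_kh_{a_k}$. Therefore
$$n\mathcal G(T_{\rm sh})=-3\mathbb Eh_e^2+4\mathbb Eh_eh_a-\tfrac1K\mathbb Eh_a^2-\big(1-\tfrac1K\big)\mathbb Eh_ah_{a'}. \tag{7}$$
Insert (6), using $\mathbb EX^2=1+t$ and $\mathbb E\langle a,a'\rangle=1$ from Lemma 2. We obtain
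$$n\mathcal G(T_{\rm sh})+\frac tK\lambda=\alpha_{n,K}\beta^2-\int_0^1\omega(r)\Phi''(r)\,dr, \tag{8}$$
where, with $P(r)=\mathbb E(\langle a,a'\rangle-rXX')_+$,
$$\omega(r)=3(1-r)-4\mathbb E(1-rX)_++P(r)+\tfrac1K\big[(1-r)\mathbb EX^2-P(r)\big].$$

#### 6.2.1 Estimate of $\omega$

Fix $0<r<1$. The last bracket is nonnegative, because $P(r)\le(1-r)m^2$. By Lemma 2, $\mathbb E[\langle a,a'\rangle\mid X,X']=1$, so Jensen's inequality gives $P(r)\ge\mathbb E(1-rXX')_+$.

Let $\hat X=\min(X,1/r)$, define $\hat X'$ likewise, and put $\hat m=\mathbb E\hat X\in[1,\sqrt2]$. Then
$$(1-rX)_+=1-r\hat X,\qquad(1-rXX')_+\ge1-r\hat X\hat X'.$$
In the second relation, the right side is nonpositive if either truncation is active. Hence
$$\omega(r)\ge3(1-r)-4(1-r\hat m)+1-r\hat m^2=r(\hat m-1)(3-\hat m)\ge0. \tag{9}$$

#### 6.2.2 Estimate of $\gamma_{n,K}$

Applying (6) and (7) to the absolute value gives
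$$\gamma_{n,K}=-\frac{3\pi}2+4\mathbb E[X\psi(1/X)]-\mathbb E[XX'\psi(\rho)]-\frac1K\Big(\frac\pi2\mathbb EX^2-\mathbb E[XX'\psi(\rho)]\Big). \tag{10}$$
The convex function $\psi$ lies above its tangent $\pi r/2$ at $r=1$. So the last parenthesis is at most $\pi t/2$, and $\gamma_{n,K}\ge\gamma_{n,\infty}-\pi/(2K)$.

For $n=2$, the vector $a$ equals $e$, $(\sqrt2,0)$ or $(0,\sqrt2)$ with probabilities $\frac12,\frac14,\frac14$. Since $\sqrt2\,\psi(1/\sqrt2)=1+\pi/4$,
$$\gamma_{2,\infty}=-\frac{3\pi}2+\Big(2+\frac{3\pi}2\Big)-\Big(\frac34+\frac{3\pi}8\Big)=\frac{10-3\pi}8 .$$

Now let $n\ge3$. The series $\psi(r)=1+r^2/2+r^4/24+\cdots$ has nonnegative coefficients. Thus $\psi(r)\le1+cr^2$ on $[0,1]$, where $c=\pi/2-1$. Also, $\chi(r)=(\psi(r)-1)/r$ is convex with $\chi'\ge\frac12$.

Put $\ell=\mathbb E(1/X)\in[1/m,1]$. The matrix $M=\mathbb E[aa^T/X]$ is invariant under permutations of the coordinates, has trace $m$, and satisfies $e^TMe=\ell$. Its eigenvalues are therefore $\ell$ and, with multiplicity $n-1$, $(m-\ell)/(n-1)$. Moreover $\mathbb E[XX'\rho^2]=\operatorname{Tr}M^2$.

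Since $X\psi(1/X)=X+\chi(1/X)$, Jensen's inequality and (10) give
$$\gamma_{n,\infty}\ge-\frac{3\pi}2+4m+4\chi(\ell)-m^2-c\Big[\ell^2+\frac{(m-\ell)^2}{n-1}\Big].$$
On $[1/m,1]$, the derivative of the right side in $\ell$ is at least $2-2c>0$. We may therefore replace $\ell$ by $1/m$. With $s=m^2-1$ we have $m\psi(1/m)=\frac\pi2+\sqrt s-\arctan\sqrt s$, and the bound becomes
$$\gamma_{n,\infty}\ge\big[4\sqrt s-4\arctan\sqrt s-s\big]+c\,\frac s{1+s}\Big(1-\frac s{n-1}\Big).$$

By Lemma 2, $\frac35\le s\le t<1$. The first bracket has derivative $2\sqrt s/(1+s)-1\le0$, so it is at least its value $3-\pi$ at $s=1$. Also $s/(1+s)\ge\frac38$ and $s/(n-1)\le\frac1n\le\frac13$. Consequently
$$\gamma_{n,\infty}\ge3-\pi+\frac c4=\frac{22-7\pi}8>0 .$$

#### 6.2.3 Putting together

For the absolute value, (8) reads $\int\omega\psi''=\alpha_{n,K}-\gamma_{n,K}$, which is nonnegative by (9). For general $h$, (9) and Lemma 1 give
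$$0\le\int_0^1\omega\Phi''\le\frac{\beta D}{\sqrt{2\pi}}(\alpha_{n,K}-\gamma_{n,K})=\kappa\beta^2(\alpha_{n,K}-\gamma_{n,K}).$$
Substitution in (8) proves (1).

For a segment, $h(y)$ is $|u\cdot y|$ plus a linear function. Then $\kappa=1$ and $\Phi''=\beta^2\psi''$, so the lower bound is attained. ∎

### 6.3 Lemmas

The first lemma is where convexity enters. Combining convexity and homogeneity with an orthogonal expansion goes back to Latała and Oleszkiewicz [16], and the smoothing step is of the kind used by Ledoux [17]. For norms, the consequence $\mathbb Eh^2\le\frac\pi2(\mathbb Eh)^2$ is known [18]. Here we need the bound on $\Phi''$ at every correlation, without symmetry.

**Lemma 1.** *Let $h$ be the support function of a compact convex set $\mathcal C\subset\mathbb R^N$ of diameter $D$. Then $\Phi$ is a power series with nonnegative summable coefficients, $\Phi(0)=\beta^2$, $\Phi'(0)=\lambda$, and*
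$$0\le\Phi''(r)\le\frac{\beta D}{\sqrt{2\pi(1-r^2)}},\qquad0\le r<1 .$$
*In particular, $\beta^2\le\mathbb Eh(Z)^2\le\frac\pi2\beta^2+\lambda$.*

*Proof.* If $f=\sum_kf_k$ is the decomposition of a square-integrable function by Hermite degree, its correlation function is $\Phi_f(r)=\sum_kr^k\|f_k\|_2^2$. This proves the first assertions and $\Phi''\ge0$.

Take $f(y)=\mathbb Eh(y+\varepsilon Z)$. This function is smooth and convex, has bounded Hessian, and has all its gradients in $\mathcal C$. Since $\sum_{i,j}\|\partial_{ij}f_k\|_2^2=k(k-1)\|f_k\|_2^2$,
$$\Phi_f''(r)=\mathbb E\operatorname{Tr}\big(\nabla^2f(Z)\,\nabla^2f(Z_r)\big).$$

For a unit vector $u$, the values of $\partial_uf$ lie in an interval of length at most $D$. Let $c_u$ be its midpoint. Gaussian integration by parts in $Z'$ gives
$$\mathbb E[\partial_u^2f(Z_r)\mid Z]=\frac{\mathbb E[(u\cdot Z')(\partial_uf(Z_r)-c_u)\mid Z]}{\sqrt{1-r^2}}\le\frac{D}{\sqrt{2\pi(1-r^2)}}.$$
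Because $\nabla^2f(Z)$ is positive semidefinite, $\Phi_f''(r)$ is at most this constant times
$$\mathbb E\operatorname{Tr}\nabla^2f(Z)=\mathbb E[Z\cdot\nabla f(Z)]\le\mathbb Eh(Z)=\beta .$$
The last inequality holds because $\nabla f\in\mathcal C$.

As $\varepsilon\to0$, $f\to h$ uniformly, so $\Phi_f''(r)\to\Phi''(r)$ for $r<1$. Finally, $D\le\sqrt{2\pi}\beta$ gives $\Phi''\le\beta^2\psi''$, and integrating twice bounds $\Phi(1)$. ∎

The last assertion extends to $h(G)$ by the approximation in Section 6.2.

**Lemma 2.** *We have $\mathbb E[a\mid X]=e$ and $\mathbb EX^2=1+t$. For $n\ge3$, $\operatorname{Var}X\le2t^2/(5n)$ and $\frac35\le m^2-1\le t$.*

*Proof.* Given $X$, the coordinates of $a$ are exchangeable and sum to $\sqrt n$. This gives the first claim.

If $I_1,\dots,I_n$ are the resampled indices, then $X^2=1+\frac2n\sum_{j<k}\mathbf 1\{I_j=I_k\}$. These indicators are pairwise independent with mean $1/n$. Hence $\mathbb EX^2=1+t$ and $\operatorname{Var}X^2=2t^2/n$.

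For $n\ge3$, the number $x_0=\sqrt{1+t}$ satisfies $(1+x_0)^2>5$. Since $X\ge1$,
$$\operatorname{Var}X\le\mathbb E(X-x_0)^2\le\frac{\operatorname{Var}X^2}{(1+x_0)^2}\le\frac{2t^2}{5n}=\frac25t^2(1-t)\le\frac8{135}<\frac1{15}.$$
Now use $m^2-1=t-\operatorname{Var}X$ and $t\ge\frac23$. ∎

## 7 Proof of Theorem 3

### 7.1 Main proof

Let $F_n(y)=\sqrt n\,(F(x^*+y/\sqrt n)-F_*)$ and $\tilde Y_k=\sqrt n(\tilde x_k-x^*)$. A convex function satisfying Assumption 1 is Lipschitz on bounded sets. Thus
$$|F_n(y)|\le C'(\|y\|+\|y\|^q),\qquad F_n(y_n)\to h(y)\ \text{ whenever }y_n\to y.$$
Let $G_1,G_2$ be independent copies of $G$. By Lemma 3 and the extended continuous mapping theorem,
$$\big(F_n(Y_n),F_n(\tilde Y_1),F_n(\tilde Y_2)\big)\Rightarrow\big(h(G),h(G+G_1),h(G+G_2)\big)=:(A_0,A_1,A_2),$$
with uniformly integrable squares. This gives the limits of $nB_n^2$ and $nR(T_0)$. Expanding the square as in (7),
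$$n\mathcal G(T_{\rm sh})\to\Gamma=-3\mathbb EA_0^2+4\mathbb EA_0A_1-\tfrac1{K_\infty}\mathbb EA_1^2-\big(1-\tfrac1{K_\infty}\big)\mathbb EA_1A_2 .$$

This limit is unchanged if we replace $\mu$ by the law of $x^*+G$ and $F$ by $F_*+h(\cdot-x^*)$. Theorem 2 applies to that pair, so it remains to find the limits of the constants in (1).

Lemma 2 gives $\alpha_{n,K}\to(\sqrt2-1)(3-\sqrt2)=\alpha$. The formula for $\Gamma$, applied to $|x|$, gives
$$\gamma_{n,K}\to-\frac{3\pi}2+4\sqrt2\,\psi\Big(\frac1{\sqrt2}\Big)-\frac\pi{K_\infty}-2\Big(1-\frac1{K_\infty}\Big)\psi\Big(\frac12\Big)=\gamma-\frac\nu{K_\infty},$$
because $2\psi(\frac12)=\sqrt3+\frac\pi6$. This proves (2).

#### 7.1.1 Estimate of $T_{\rm sc}-T_{\rm sh}$

Let $\bar V$ and $S^2$ be the empirical mean and variance, with divisor $K$, of the values $V_k=F(\tilde x_k)$. Put
$$u=T_0-\bar V,\qquad\eta=\frac{S^2}{\bar V^2+S^2},\qquad Q=u^2+S^2=\frac1K\sum_k(V_k-T_0)^2 .$$
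Then $T_{\rm sh}=\bar V+2u$ and $T_{\rm sc}=(1-\eta)(\bar V+u)^2/\bar V$, so
$$T_{\rm sc}-T_{\rm sh}=(1-\eta)u^2/\bar V-2\eta u-\eta\bar V. \tag{11}$$
Since $\eta\le\sqrt\eta\le S/\bar V$,
$$|T_{\rm sc}-T_{\rm sh}|\le(|u|+S)^2/\bar V\le2Q/\inf F .$$
Lemma 3 with $p=4q$ gives $\|Q\|_{L^2}\le\|V_1-T_0\|_{L^4}^2=O(1/n)$. The two risks therefore differ by $O(n^{-3/2})$. ∎

### 7.2 Lemmas

The convergence in the next lemma is the known bootstrap central limit theorem [19, 20]. We include a proof because we also need the moments.

**Lemma 3.** *Under Assumption 2 of order $p$, $(Y_n,\tilde Y_1,\tilde Y_2)\Rightarrow(G,G+G_1,G+G_2)$, and $\{\|\tilde Y_1\|^p\}$ is uniformly integrable.*

*Proof.* Let $N_j=\#\{i:w_i\ge j\}$ and $W_j=N_j^{-1/2}\sum_{i:w_i\ge j}z_i$, with $W_j=0$ if $N_j=0$. Then
$$\tilde Y_1=\sum_{j\ge1}(N_j/n)^{1/2}W_j .$$
Given $w$ with $N_j\ge1$, the vector $W_j$ has the law of $Y_{N_j}$. So for fixed $j$, the $j$th term is tight in $n$, and the $p$th power of its norm is uniformly integrable.

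Moreover, $\mathbb EN_j/n\le\binom njn^{-j}\le1/j!$. The $L^p$ norm of the $j$th term is thus at most $(j!)^{-1/p}\sup_k\|Y_k\|_{L^p}$. These bounds are summable, which proves tightness and uniform integrability for the sum.

Given the data, $\tilde Y_1-Y_n$ and $\tilde Y_2-Y_n$ are independent. For a continuous linear functional $v$, the scalar bootstrap central limit theorem [19] says that the conditional law of $v(\tilde Y_k-Y_n)$ converges almost surely to that of $v(G)$. It requires only finite variance. Dominated convergence of characteristic functionals now identifies the joint limit. ∎

## 8 Proof of Theorem 4

### 8.1 Additional notations

Let $f(y)=F(x^*+y)-F_*$, $\bar z=\bar x-x^*$ and $\xi=\tilde x_1-\bar x$. Let $\hat\Sigma$ and $\hat M_3$ be the centered empirical moments of orders two and three. Then
$$\mathbb E_*\xi=0,\qquad\mathbb E_*\xi^{\otimes2}=\hat\Sigma/n,\qquad\mathbb E_*\xi^{\otimes3}=\hat M_3/n^2. \tag{12}$$
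The symbols $O_2,o_2$ refer to $L^2$ norms, and $O_{\rm all}$ to bounds in every $L^p$ with $p<\infty$. Write
$$T_{\rm sh}=T_0-b+\delta,\qquad b=\mathbb E_*V_1-T_0,\qquad\delta=\mathbb E_*V_1-\bar V .$$

### 8.2 Main proof

The remainder in (3) is $o(|y|^3)$ at zero and is bounded by $C(|y|^3+|y|^q)$ everywhere. By Lemma 3, its values at $\bar z$ and $\bar z+\xi$ are $o_2(n^{-3/2})$. In particular,
$$f(\bar z)=g\cdot\bar z+O_2(n^{-1}),\qquad\mathbb Ef(\bar z)=\frac{\sigma_2}{2n}+O(n^{-3/2}).$$
Suppose a statistic has the form
$$\hat b=\frac1n\Big(b_0+\frac1n\sum_i\varphi(z_i)\Big)+o_2(n^{-3/2}),\qquad\mathbb E\varphi(z)=0,\quad\mathbb E\varphi(z)^2<\infty. \tag{13}$$
Multiplying out gives
$$n^2\mathcal G(T_0-\hat b)=n^2\big(2\mathbb E[f(\bar z)\hat b]-\mathbb E\hat b^2\big)\to b_0\sigma_2-b_0^2+2\mathbb E[(g\cdot z)\varphi(z)]. \tag{14}$$

#### 8.2.1 Estimate of $\mathcal G(T_{\rm sh})$

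By (3) and (12),
$$b=\frac1{2n}\operatorname{Tr}\big((H+J[\bar z])\hat\Sigma\big)+\frac1{6n^2}\langle J,\hat M_3\rangle+o_2(n^{-3/2}).$$
Six moments imply that $\hat M_3=O_2(1)$, that $\hat\Sigma\to\Sigma$ in $L^3$, and that $\|\bar z\|_{L^6}=O(n^{-1/2})$. Also $\hat\Sigma=\frac1n\sum_iz_iz_i^T+O_2(n^{-1})$. By Hölder's inequality, $b$ has the form (13) with
$$b_0=\tfrac12\sigma_2,\qquad\varphi(z)=\tfrac12(z^THz-\sigma_2)+\tfrac12\operatorname{Tr}(J[z]\Sigma).$$
The limit in (14) is then $\Delta$.

Since $\mathbb E_*\delta=0$, we have $\mathcal G(T_{\rm sh})=\mathcal G(T_0-b)-\mathbb E\delta^2$. From $V_1-T_0=g\cdot\xi+O_2(n^{-1})$ we get
$$\mathbb E\delta^2=\frac1K\,\mathbb E\operatorname{Var}_*V_1=\frac{\sigma_1+o(1)}{nK}.$$
This proves (4).

#### 8.2.2 Estimate of $\mathcal G(T_{\rm sc})$

When all moments are finite, $b$ and $Q$ are $O_{\rm all}(n^{-1})$. So is $\delta$, by the conditional Marcinkiewicz–Zygmund inequality and $K\gtrsim n$. Thus $u=\delta-b$ and $S^2\le Q$ are $O_{\rm all}(n^{-1})$. Since $\inf F>0$, (11) yields
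$$T_{\rm sc}=T_{\rm sh}-Q/T_0+O_{\rm all}(n^{-2}).$$
The variable $(Q-\mathbb E_*Q)/T_0$ has conditional mean zero and is $O_2(n^{-3/2})$. Consequently
$$\mathcal G(T_{\rm sc})=\mathcal G\big(T_0-b-\mathbb E_*Q/T_0\big)-\mathbb E\delta^2+o(n^{-2}).$$

Next,
$$V_1-T_0=g\cdot\xi+\bar z^TH\xi+\tfrac12\xi^TH\xi+O_{\rm all}(n^{-3/2}).$$
Squaring and using (12),
$$\mathbb E_*Q=\frac1n\Big(\frac1n\sum_i(g\cdot z_i)^2+2g^T\Sigma H\bar z\Big)+O_{\rm all}(n^{-2}).$$
Also $1/T_0=1/F_*-g\cdot\bar z/F_*^2+O_{\rm all}(n^{-1})$. Hence $b+\mathbb E_*Q/T_0$ has the form (13), with $b_0$ increased by $\sigma_1/F_*$ and $\varphi(z)$ increased by
$$\frac{(g\cdot z)^2-\sigma_1+2g^T\Sigma Hz}{F_*}-\frac{\sigma_1\,g\cdot z}{F_*^2}.$$
In (14), the first change contributes $-\sigma_1^2/F_*^2$. The second contributes $(2\sigma_3'+4\sigma_5)/F_*-2\sigma_1^2/F_*^2$. This proves (5). ∎

## 9 Proof of Theorem 5

**(a)** The normalized half-sample means are independent copies of $Y_{n/2}$. As in Section 7.1, the normalized errors of $T_0$ and $T_3$ converge, with their second moments, to those of $T_0$ and $T_{\rm sh}$ in Theorem 2 with $n=2$ and $K=\infty$. The limiting ratio is therefore at least $\gamma_{2,\infty}$.

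**(b)** Let $\zeta=(\bar x'-\bar x'')/2$. The remainder bound of Section 8.2 gives
$$T_0-T_3=\tfrac14\zeta^T(H+J[\bar z])\zeta+o_2(n^{-3/2}).$$
Up to $o(n^{-2})$, the gain is thus
$$\tfrac12\mathbb E[(g\cdot\bar z)\zeta^TH\zeta]+\tfrac12\mathbb E[(g\cdot\bar z)\zeta^TJ[\bar z]\zeta]+\tfrac14\mathbb E[\bar z^TH\bar z\;\zeta^TH\zeta]-\tfrac1{16}\mathbb E(\zeta^TH\zeta)^2 .$$
By independence of the observations, the first term equals $\sigma_3/(2n^2)$. The pair $\sqrt n(\bar z,\zeta)$ converges, with fourth moments, to two independent copies of $G$. So $n^2$ times the other three terms tends to
$$\tfrac12\sigma_4+\tfrac14\sigma_2^2-\tfrac1{16}\big(\sigma_2^2+2\operatorname{Tr}(H\Sigma H\Sigma)\big).$$
Adding these proves (b).

**(c)** Let $\phi(s)=\mathbb EF(x^*+sZ/\sqrt n)-F_*$. The bias of $T_3$ is $\phi(1)-\frac12(\phi(\sqrt2)-\phi(1))$, and $0\le\phi(1)\le\bar B$.

Convexity and $\phi(0)=0$ give $\phi(\sqrt2)\ge\sqrt2\,\phi(1)$. The difference $\phi(\sqrt2)-\phi(1)$ is the average plug-in bias at the random mean $x^*+Z/\sqrt n$, so it is at most $\bar B$. Hence the bias of $T_3$ lies in $[-\frac12\bar B,\frac{3-\sqrt2}2\bar B]$, and its square is at most $0.63\,\bar B^2$.

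Write $\bar x=x^*+Z/\sqrt n$ and $\bar x',\bar x''=x^*+(Z\pm Z')/\sqrt n$. Let $v_0,v_+,v_-$ be the gradients of $F$ at these three points, which exist almost surely. The squared gradient of $T_3$ with respect to $(Z,Z')$ is
$$\frac1n\Big(\tfrac94|v_0|^2-\tfrac34v_0\cdot(v_++v_-)+\tfrac18|v_+|^2+\tfrac18|v_-|^2\Big)\le\frac{4L^2}n .$$
The Gaussian Poincaré inequality gives $\operatorname{Var}T_3\le4L^2/n$. The final claim follows from $\sup_{x^*}R(T_0)\ge\bar B^2$ and $0.37\cdot11>4$. ∎
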